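\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}

\title{Binary Symmetric Diamond and Relay Channels\\ Have No Finite-Letter Capacity Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
Kang and Ulukus found a single-letter formula for the capacity of the diamond channel with one noisy relay and one noiseless relay. We show that no such formula covers two noisy relays, even if both are reached through binary symmetric channels and one output is a physically degraded version of the other. The same holds for Cover's primitive relay channel with independent binary symmetric noises. In both cases, no expression with a bounded number of channel uses and bounded auxiliary alphabets gives the capacity for all pairs of crossover probabilities and all link rates. We obtain this from a second-order analysis in a very noisy regime, in which one observation is much weaker than the other. There, repetition coding followed by compression is nearly optimal, and our converse shows that no code can imitate a large fractional number of repetitions. The capacity therefore oscillates infinitely often about a smooth curve, which a finite-letter expression cannot do.
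\end{abstract}

\newpage
\section{Problem Statement and the Result}
In the diamond channel of Schein \cite{Schein}, a transmitter broadcasts to two relays, which forward information to a receiver. We consider the version in which the relays have orthogonal noiseless links to the receiver. Kang and Ulukus \cite{KU} determined the capacity when one relay observes the input exactly. It is achieved by combining decode-and-forward (DAF) with compress-and-forward (CAF), and their example, a binary symmetric channel (BSC), shows that it can lie below the cut-set bound. Lee and Chung \cite{LC} extended the result to a class of trees. The natural next case is a physically degraded broadcast channel, where the stronger relay is noisy but can still decode the message. Tandon and Ulukus \cite{TU} gave an upper bound for this case and proved it tight when the stronger output is deterministic. If instead the noises are independent and one link is unconstrained, we obtain Cover's primitive relay channel \cite{Cover}. Bounds for the models with independent noises can be found in \cite{CEG,MHU,WOX,EGN,GLL}. In this paper, we prove that neither problem has a finite-letter solution, already for BSCs.

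The formal setting is the following. All logarithms are natural. The input $X$ and the relay observations $Y$ and $V$ take values in $\{-1,1\}$. The channel is memoryless, with
\begin{equation}
\Pr(Y=x|X=x)=\frac{1+a}{2},\qquad \Pr(V=x|X=x)=\frac{1+b}{2},\qquad 0<a<b<1
\end{equation}
An $n$-length block code consists of
\begin{align}
f:&\ \{1,\dots,M\}\to\{-1,1\}^n\\
g:&\ \{-1,1\}^n\to\{1,\dots,|g|\}\\
h:&\ \{-1,1\}^n\to\{1,\dots,|h|\}\\
\varphi:&\ \{1,\dots,|g|\}\times\{1,\dots,|h|\}\to\{1,\dots,M\}
\end{align}
A uniform message is encoded by $f$ and estimated by $\varphi(g(Y^n),h(V^n))$. The capacity for link rates $(R_1,R_2)$ is the largest $R$ such that, for every $\eta>0$ and all large $n$, some code with error probability at most $\eta$ has $\ln M\ge n(R-\eta)$, $\ln|g|\le n(R_1+\eta)$ and $\ln|h|\le n(R_2+\eta)$. We study two families.
\begin{itemize}
\item \emph{The degraded diamond channel}: $X\to V\to Y$ is a cascade of two BSCs. The capacity is $C_{\rm d}(a,b,R_1,R_2)$. The boundary case $b=1$ is solved in \cite{KU}.
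\item \emph{The primitive relay channel}: $Y$ and $V$ are independent given $X$, and $R_2=\ln2$, so that the receiver knows $V^n$. The capacity is $C_{\rm p}(a,b,R_1)$.
\end{itemize}

A set of real vectors is \emph{definable} if it can be described by a finite statement built from real constants and variables, $+$, $\times$, $\exp$, $<$, logical connectives, and quantifiers over real variables. We say that a function has a \emph{finite-letter formula} if its graph is definable. A distribution on fixed finite alphabets is a finite list of real numbers, Markov conditions are polynomial equations, and entropy is definable. Thus the definition includes every expression formed from information quantities of a fixed number of channel uses and auxiliary variables with fixed finite alphabets, with any finite nesting of suprema, infima, closures and convex hulls. The formula of \cite{KU} is an example.

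\begin{Theo}\label{main}
Neither $C_{\rm d}(a,b,R_1,R_2)$ nor $C_{\rm p}(a,b,R_1)$, as a function of all its arguments, has a finite-letter formula.
\end{Theo}

Theorem \ref{main} follows from estimates of the capacity in a very noisy regime. Let
\begin{equation}
\gamma(a)=\tfrac{1+a}{2}\ln(1+a)+\tfrac{1-a}{2}\ln(1-a)=\tfrac12a^2+O(a^4)
\end{equation}
be the capacity of the BSC. Let $I_0=I(X;Y,V)$ for uniform $X$, which is the value of the broadcast cut. It equals $\gamma(b)$ in the first family and $\gamma(a)+\gamma(b)-\gamma(ab)$ in the second. We set
\begin{equation}
a=\epsilon^3,\qquad b=\epsilon^2\label{scale}
\end{equation}
and let $C$ denote either $C_{\rm d}(a,b,R_1,\gamma(b)-\gamma(a))$ or $C_{\rm p}(a,b,R_1)$. For fixed $R_1>0$, define
\begin{equation}
K^-(R_1)=1+\liminf_{\epsilon\to0}\frac{4(I_0-C)}{b^4},\qquad
K^+(R_1)=1+\limsup_{\epsilon\to0}\frac{4(I_0-C)}{b^4}
\end{equation}
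Let $H_k$ be the entropy of the binomial distribution with parameters $k$ and $1/2$. For real $\kappa\ge1$, let $d(\kappa)$ be the distance from $\kappa$ to the nearest integer, and put
\begin{equation}
\rho(\kappa)=\frac{\ln(\pi e\kappa/2)}{2\kappa},\qquad
\lambda=-\rho'(\kappa)=\frac{\ln(\pi\kappa/2)}{2\kappa^2},\qquad
\mu=\rho(\kappa)+\lambda\kappa=\frac{\ln(\pi\kappa/2)+\frac12}{\kappa}
\end{equation}
The expansion $H_k=\frac12\ln(\pi ek/2)+O(k^{-2})$, see \cite{Knessl}, gives
\begin{equation}
H_k/k=\rho(k)+O(k^{-3})\label{binom}
\end{equation}

\begin{Theo}\label{second}
There are absolute constants $\kappa_0,c_1,c_2>0$ such that the following statements hold for both families under the scaling above.
\begin{enumerate}
\item If $k\ge1$ is an integer and $R_1>H_k/k$, then $K^+(R_1)\le k$.
\item For every $R_1>0$ and every real $\kappa\ge\kappa_0$,
\begin{equation}
R_1+\lambda K^-(R_1)\ \ge\ \mu^*\triangleq\mu+\frac{c_1\,d(\kappa)^2\ln\kappa-c_2}{\kappa^3}\label{conv}
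\end{equation}
\end{enumerate}
\end{Theo}

The line $R_1+\lambda K=\mu$ is the tangent to the curve $R_1=\rho(K)$ at $K=\kappa$. Theorem \ref{second} says that this curve can be reached, up to $O(\kappa^{-3})$, at the integers, but not halfway between two large integers.

\section{The Achievability}
We prove part 1 of Theorem \ref{second}. Constants in this section may depend on $k$.

\emph{Encoding at the transmitter}: We use a random codebook of independent uniform bits and send each bit $k$ times. Let $Y^k$ and $V^k$ be the outputs for one bit $X$. The density of $V^k$ with respect to the uniform distribution is $1+b^2\sum_{i<j}v_iv_j+O(b^4)$. Its divergence from the uniform distribution is therefore $\frac12\binom k2b^4+O(b^6)$. The same calculation applies to $Y^k$. Hence
\begin{equation}
\frac1kI(X;V^k)=\gamma(b)-\frac{k-1}{4}b^4+O(b^6),\qquad \frac1kI(X;Y^k)=\gamma(a)-O(a^4)\label{rep}
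\end{equation}

\emph{Processing at the weaker relay}: The relay replaces each $Y^k$ by its sum $\bar Y$, which is a sufficient statistic for $X$. As $\epsilon\to0$, we have $H(\bar Y)\to H_k<kR_1$. Thus, for small $\epsilon$, the sequence of sums can be sent to the receiver with vanishing error probability.

\emph{Decoding in the primitive relay channel}: The receiver knows $\bar Y$ and $V^k$ for every bit. It can decode at any rate below
\begin{equation}
\frac1k\left[I(X;Y^k)+I(X;V^k)-I(Y^k;V^k)\right]
\end{equation}
The joint law of $(Y^k,V^k)$ has density $1+O(ab)$ with respect to the product of its marginals, so $I(Y^k;V^k)=O(a^2b^2)$.

\emph{Decoding in the degraded diamond channel}: The stronger relay decodes the message if $R<I(X;V^k)/k$. It forwards a part of the message with rate $\min\{R,R_2\}$. The receiver decodes the rest from the sums if $R-R_2<I(X;Y^k)/k$.

By (\ref{scale}) and (\ref{rep}), both cases give $C\ge I_0-\frac{k-1}{4}b^4-o(b^4)$, which is the claim.

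\section{The Converse}
We will associate with any good code an orthogonal projection $P$ such that the codeword and the output of the weaker relay almost determine $PY^n$. Small diagonal entries of $P$ cost transmission rate, and large ones cost link rate. Lemma \ref{proj} below quantifies this tradeoff, and Lemma \ref{BL} supplies the term that detects integrality.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Fix $\kappa\ge\kappa_0$, where $\kappa_0$ is sufficiently large. For an orthogonal projection $P$ on $\mathbb{R}^n$, define
\begin{equation}
\ell_j=P_{jj}=\sum_iP_{ij}^2,\qquad w_j=\kappa\ell_j,\qquad \sigma_{ij}=\frac{P_{ij}^2}{\ell_i\ell_j}\in[0,1],\qquad Q_i=\sum_jP_{ij}^2(1-\sigma_{ij})
\end{equation}
with $\sigma_{ij}=0$ if $\ell_i\ell_j=0$. Note that $Q_i=0$ when every column of $P$ is parallel or orthogonal to column $i$. We call $j$ \emph{light} if $w_j<1/4$, \emph{heavy} if $w_j>4$, and \emph{regular} otherwise. In the two lemmas and their proofs, $c$ is a positive absolute constant that may change from line to line, and the constants in $O(\cdot)$ are absolute.

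\begin{Lem}\label{BL}
Let $q_1,\dots,q_n$ be smooth, positive, even functions of period $\pi$, with averages $\bar q_j$ over a period, and with $q_j\equiv1$ for light $j$. Let $\mathcal G$ be a set of regular indices $j$ for which the average of $q_j(x)\cos2x$ is at least $\bar q_j/2$. If $N$ is a standard Gaussian vector, then
\begin{equation}
\ln\E\prod_jq_j\big(\kappa(PN)_j\big)^{\ell_j}\le\sum_j\ell_j\ln\bar q_j-c\sum_{i\in\mathcal G}Q_i+O(ne^{-\kappa/2})\label{BLeq}
\end{equation}
\end{Lem}

\emph{Proof}: For $0\le s\le\kappa$, define
\begin{align}
F_j(s,x)&=w_j\ln\E\,q_j\big(x+\sqrt{w_j(\kappa-s)}\,N_1\big)\\
U(s,z)&=\kappa\ln\E\prod_jq_j\big(z_j+\sqrt{\kappa(\kappa-s)}\,(PN)_j\big)^{\ell_j}
\end{align}
These functions have bounded derivatives, and $U(\kappa,z)=\sum_jF_j(\kappa,z_j)$. With primes denoting derivatives in $x$, the heat equation gives
\begin{equation}
\partial_sF_j+\tfrac12w_jF_j''+\tfrac12(F_j')^2=0,\qquad
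\partial_sU+\tfrac\kappa2\,{\rm tr}(P\nabla^2U)+\tfrac12|P\nabla U|^2=0\label{HJB}
\end{equation}
Let $W$ be a standard Brownian motion in $\mathbb{R}^n$, let $B=\sqrt\kappa\,PW$, and let $\zeta$ solve
\begin{equation}
d\zeta=u\,ds+dB,\qquad u=P\nabla U(s,\zeta),\qquad \zeta(0)=0
\end{equation}
We evaluate $F_j$ and its derivatives at $(s,\zeta_j(s))$, and put $F'=(F_j')_{j\le n}$ and $D=F'-u$. By It\^o's formula and (\ref{HJB}), $U(s,\zeta)$ has drift $\frac12|u|^2$, while $\sum_jF_j$ has drift $\langle u,F'\rangle-\frac12|F'|^2$. The two processes agree at $s=\kappa$. Therefore
\begin{equation}
U(0,0)=\sum_jF_j(0,0)-\tfrac12\mathcal D,\qquad \mathcal D\triangleq\int_0^\kappa\E|D|^2ds\label{deficit}
\end{equation}
The left side of (\ref{BLeq}) is $U(0,0)/\kappa$. For light $j$, $F_j\equiv0$. For the other indices, the Fourier series of $q_j$ gives
\begin{equation}
F_j(s,x)=w_j\ln\bar q_j+w_j\ln\Big(1+2\sum_{l\ge1}\hat q_{jl}\,\beta^{l^2}\cos2lx\Big),\qquad\beta=e^{-2w_j(\kappa-s)}\label{four}
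\end{equation}
where $|\hat q_{jl}|\le1$, and $\hat q_{j1}\ge1/2$ for $j\in\mathcal G$. In particular, $F_j(0,0)/\kappa=\ell_j\ln\bar q_j+O(e^{-\kappa/2})$. It remains to prove
\begin{equation}
\kappa\sum_{i\in\mathcal G}Q_i=O(\mathcal D)\label{goal}
\end{equation}

Let $T$ be a large absolute constant and let $I_1=[\kappa-T-7,\kappa-T]$. Let $I_2,I_3,I_4$ be the concentric intervals of lengths $5,3,1$. On $I_1$ we have $\beta\le e^{-T/2}$, and the last logarithm in (\ref{four}) equals $2\hat q_{j1}\beta\cos2x$ up to an error which is $O(\beta^2)$ together with its first four derivatives. Fixing $T$ large enough, we obtain, for $s\in I_1$ and all $x$,
\begin{align}
(1+w_j)\,|F_j^{(l)}|&=O(1)&&\text{for all $j$ and } 1\le l\le4\label{upper}\\
(F_i''')^2+(F_i'''')^2&\ge c&&\text{for } i\in\mathcal G\label{lower}
\end{align}
Here (\ref{lower}) uses $\sin^22x+\cos^22x=1$ and $\beta\ge e^{-8(T+7)}$. Differentiating (\ref{HJB}) and applying It\^o's formula, we have
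\begin{align}
dF_j'&=-F_j''D_j\,ds+F_j''\,dB_j\label{ito1}\\
dF_j''&=-\big[(F_j'')^2+F_j'''D_j\big]ds+F_j'''\,dB_j\label{ito2}\\
dF_j'''&=-\big[3F_j''F_j'''+F_j''''D_j\big]ds+F_j''''\,dB_j\label{ito3}
\end{align}
Suppose that a vector It\^o process $\xi$ with bounded coefficients has drift $v$ and quadratic variation $\nu\,ds$, summed over its components. Then
\begin{equation}
\int_{I_{l+1}}\E\nu\,ds\le2\int_{I_l}\E\big(|\xi|^2+|v|^2\big)ds,\qquad l=1,2,3\label{energy}
\end{equation}
To see this, multiply $\frac{d}{ds}\E|\xi|^2=2\E\langle\xi,v\rangle+\E\nu$ by the trapezoidal function that is $1$ on $I_{l+1}$ and $0$ at the ends of $I_l$, and integrate by parts. We use (\ref{energy}) three times.

First, take $\xi=(I-P)F'$. Since $Pu=u$, we have $\xi=(I-P)D$. By (\ref{upper}) and (\ref{ito1}), both $\xi$ and its drift are $O(|D|)$, and
\[
\nu=\kappa\|(I-P)\,{\rm diag}(F_j'')\,P\|^2=\frac\kappa2\sum_{i,j}P_{ij}^2(F_i''-F_j'')^2
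\]
Hence
\begin{equation}
\sum_{i,j}\kappa P_{ij}^2\int_{I_2}\E(F_i''-F_j'')^2ds=O(\mathcal D)\label{e1}
\end{equation}

Secondly, take $\xi=F_i''-F_j''$. By (\ref{ito2}), its drift is $-(F_i''+F_j'')\xi-F_i'''D_i+F_j'''D_j$, and
\[
\nu=w_i(F_i''')^2+w_j(F_j''')^2-2\kappa P_{ij}F_i'''F_j'''\ge(1-\sigma_{ij})\,w_i(F_i''')^2
\]
We sum (\ref{energy}) with the weights $\kappa P_{ij}^2$, whose row sums are $w_i$. By (\ref{upper}) and (\ref{e1}),
\begin{equation}
\sum_i\kappa Q_i\,w_i\int_{I_3}\E(F_i''')^2ds=O(\mathcal D)\label{e2}
\end{equation}

Thirdly, take $\xi=F_i'''$ with $i\in\mathcal G$. By (\ref{ito3}), its drift is $O(|F_i'''|+|D_i|)$ and $\nu=w_i(F_i'''')^2$. Then (\ref{energy}) and (\ref{lower}) give
\begin{equation}
\int_{I_3}\E\big[(F_i''')^2+D_i^2\big]ds\ge c\label{e3}
\end{equation}
Multiply (\ref{e3}) by $\kappa Q_i$, which is at most $w_i\le4$, and sum over $\mathcal G$. Since $w_i\ge1/4$, (\ref{e2}) now gives (\ref{goal}). \hfill$\square$

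\medskip
For $y\in\{-1,1\}^n$, define
\begin{equation}
\Xi_P(y)=2^{-n}\sum_{y'\in\{-1,1\}^n}\exp\Big(\langle Py,y'-y\rangle-\frac{\kappa^2}{2}|P(y'-y)|^2\Big)\label{Xi}
\end{equation}
This is a smoothed version of the fraction of words $y'$ with $Py'=Py$.

\begin{Lem}\label{proj}
The absolute constants $c_1,c_2>0$ in (\ref{conv}) can be chosen so that, for every $n$, every orthogonal projection $P$ on $\mathbb{R}^n$, and $Y^\circ$ uniform on $\{-1,1\}^n$,
\begin{equation}
-\E\ln\Xi_P(Y^\circ)+\lambda\sum_j\min\{1/\ell_j,4\kappa\}\ge n\mu^*\label{projeq}
\end{equation}
\end{Lem}

\emph{Proof}: Let $\theta=PY^\circ$. We substitute $e^{-\kappa^2|Pz|^2/2}=\E_N\,e^{{\rm i}\kappa\langle PN,z\rangle}$ in (\ref{Xi}), sum over $y'$, and take absolute values. Since $|\cosh(\theta_j+{\rm i}x)|^2=\cosh^2\theta_j-\sin^2x$, we get
\begin{equation}
\Xi_P(Y^\circ)\le e^{-|\theta|^2}\Big(\prod_j\cosh\theta_j\Big)\,\E_N\prod_jq_j\big(\kappa(PN)_j\big)^{\ell_j}
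\end{equation}
where $q_j\equiv1$ for light $j$, and otherwise
\[
q_j(x)=\Big(1-\frac{\sin^2x}{\cosh^2\theta_j}\Big)^{1/(2\ell_j)}
\]
Each $\theta_j$ is a weighted sum of independent signs, so
\begin{equation}
\E\theta_j^2=\ell_j,\quad \E\theta_j^4=3\ell_j^2-2\sum_iP_{ij}^4,\quad \E\theta_j^6\le15\ell_j^3,\quad \Pr(|\theta_j|>1)\le2e^{-1/(2\ell_j)}\label{mom}
\end{equation}
Let $\mathcal G$ be the set of regular $j$ with $|\theta_j|\le1$. For these $j$, the mass of $q_j$ concentrates at the multiples of $\pi$ as $\kappa$ grows, so the hypothesis of Lemma \ref{BL} holds. The lemma applies directly if all $\theta_j\ne0$, and by continuity otherwise. Each regular index belongs to $\mathcal G$ with probability at least $1/2$. Thus
\begin{equation}
-\E\ln\Xi_P(Y^\circ)\ge\sum_j\phi_j+c\sum_{i\ {\rm regular}}Q_i-O(ne^{-\kappa/2})\label{sumphi}
\end{equation}
where $\phi_j=\ell_j-\E\ln\cosh\theta_j-\ell_j\E\ln\bar q_j$. Since $\ln\cosh x\le x^2/2$ and $\bar q_j\le1$, we always have $\phi_j\ge\ell_j/2$. We now consider the three kinds of indices.

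\emph{Regular indices}: Uniformly for $|\theta_j|\le1$, Laplace's method gives
\[
\bar q_j=\sqrt{\frac{2\ell_j}{\pi}}\,\cosh\theta_j\,\Big(1+\frac{2\cosh^2\theta_j-3}{4}\,\ell_j+O(\ell_j^2)\Big)
\]
For $|\theta_j|>1$ we use $\bar q_j\le1$. Also, $\ln\cosh x\le x^2/2-x^4/12+O(x^6)$ for all real $x$. By (\ref{mom}),
\[
\E\ln\bar q_j\le\frac12\ln\frac{2\ell_j}{\pi}+\frac{\ell_j}{4}+O(\ell_j^2),\qquad
\E\ln\cosh\theta_j\le\frac{\ell_j}{2}-\frac{\ell_j^2}{4}+\frac16\sum_iP_{ij}^4+O(\ell_j^3)
\]
The terms in $\ell_j^2$ cancel in $\phi_j$, leaving
\begin{equation}
\phi_j\ge\rho(1/\ell_j)-\frac16\sum_iP_{ij}^4-O(\kappa^{-3})\label{reg}
\end{equation}
On $[\kappa/4,4\kappa]$ we have $\rho''\ge c\kappa^{-3}\ln\kappa$. Therefore
\begin{equation}
\rho(1/\ell_j)+\lambda/\ell_j-\mu\ge c\,\frac{\ln\kappa}{\kappa}(w_j-1)^2
\end{equation}
Since $P_{ij}^2\le\ell_i\ell_j$, the fourth-power terms in (\ref{reg}), summed over regular $j$, are at most $\sum_i\ell_i^2/\kappa$. We charge $\ell_i^2/\kappa$ to index $i$. This charge is $O(\kappa^{-3})$ unless $i$ is heavy, and is at most $w_i/\kappa^2$ in any case.

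\emph{Light indices}: Here $\phi_j+4\lambda\kappa-\mu\ge1/\kappa\ge|w_j-1|/\kappa$.

\emph{Heavy indices}: From $|\sin x|\ge2|x|/\pi$ on $[-\pi/2,\pi/2]$ we get $\bar q_j\le\sqrt{\pi\ell_j/2}\,\cosh\theta_j$. Hence
\[
\phi_j\ge\frac{w_j}{2\kappa}\max\Big\{1,\ln\frac{2\kappa}{\pi w_j}\Big\}
\]
The right side increases with $w_j$ and exceeds $3\mu/2$ at $w_j=4$. Thus $\phi_j-\mu\ge\phi_j/3\ge w_j/(6\kappa)$, and at least $w_j/(7\kappa)$ remains after the charge.

Combining the three cases with (\ref{sumphi}), the left side of (\ref{projeq}) is at least $n\mu+c\,\mathcal E-O(n\kappa^{-3})$, where
\begin{equation}
\mathcal E=\frac{\ln\kappa}{\kappa}\sum_{j\ {\rm regular}}(w_j-1)^2+\frac1\kappa\sum_{j\ {\rm not\ regular}}|w_j-1|+\sum_{i\ {\rm regular}}Q_i
\end{equation}

\emph{Integrality}: For regular $i$ we have $\sum_jw_j\sigma_{ij}=\kappa$. We compare this sum with the number of $j$ such that $\sigma_{ij}>1/2$, which is an integer. Using $\min\{\sigma,1-\sigma\}\le2\sigma(1-\sigma)$, then $1\le w_j+|w_j-1|$ and $w_j\sigma_{ij}\le4\kappa^2P_{ij}^2$, we get
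\[
d(\kappa)\le\sum_j|w_j-1|\sigma_{ij}+2\sum_j\sigma_{ij}(1-\sigma_{ij})\le3\sum_j|w_j-1|\sigma_{ij}+8\kappa^2Q_i
\]
For each $j$, we have $\sum_{i\ {\rm regular}}\sigma_{ij}\le4\sum_iw_i\sigma_{ij}\le4\kappa$. An index that is not regular has $|w_j-1|\ge3/4\ge d(\kappa)$. Summing over all indices,
\[
n\,d(\kappa)\le13\kappa\sum_j|w_j-1|+8\kappa^2\sum_{i\ {\rm regular}}Q_i
\]
Write $\mathcal E=\eta\,n\kappa^{-3}\ln\kappa$. By the Cauchy--Schwarz inequality, the last display implies $d(\kappa)\le13\sqrt\eta+21\eta\kappa^{-1}\ln\kappa$. Hence $\eta\ge(d(\kappa)/34)^2$, which proves the lemma. \hfill$\square$

\medskip
We now prove part 2 of Theorem \ref{second}. Let $\kappa_1=(\mu^*-R_1)/\lambda$. We must show that $K^-(R_1)\ge\kappa_1$. Since $C\le I_0$, we may assume $\kappa_1>1$, and we need only consider those $\epsilon$ for which $I_0-C\le\kappa_1b^4$. Fix $0<\tau<1/2$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\epsilon\to0$. They may depend on $\kappa$, $R_1$ and $\tau$, but not on $n$ or the code.

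For each $\epsilon$, take a sufficiently long code for the rate $C$, with $\eta=\epsilon b^4$ in the definition of capacity. We now write $X,Y,V$ for the $n$-length vectors, and let $J=g(Y)$. By Fano's inequality,
\begin{equation}
n(C-o(b^4))\le I(X;J,h(V))\le I(X;Y,V)\label{fano}
\end{equation}
The quantity $I(X;h(V)|J)$ is at most $n(\gamma(b)-\gamma(a)+\eta)$ in the first family, and at most $I(X;V)\le n\gamma(b)$ in the second. In both cases, $I(X;J)\ge n(\gamma(a)-O(b^4))$. Since $I(X;Y)\le n\gamma(a)$ and $b^4=\epsilon^2a^2$, we have
\begin{equation}
I(X;Y|J)=O(\epsilon^2a^2n),\qquad H(Y|X,J)\ge H(Y|X)-H(J)\ge n(\ln2-R_1-o(1))\label{facts}
\end{equation}

\emph{Step 1. A Gaussian observation}: Let $G_t=tX+W_t$, where $W$ is a standard Brownian motion independent of everything else. Define
\[
m_t=\E[X|Y,G_t],\qquad \Sigma_t={\rm Cov}(X|Y,G_t),\qquad A(t)=\tfrac1n\E|m_t|^2
\]
We use two standard identities. The first is the I-MMSE relation \cite{GSV}. The second follows from the filtering equation $dm_t=\Sigma_t(dG_t-m_t\,dt)$, as in \cite{Eldan}.
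\begin{equation}
I(X;Y,G_r)=I(X;Y)+\frac n2\int_0^r(1-A(t))\,dt,\qquad A'(t)=\frac1n\E\|\Sigma_t\|^2\label{immse}
\end{equation}
Choose $r$ by $e^{4r}\big(1+\frac{4a^2}{1-a^2}\big)=1+4b^2$, so that $r=b^2(1+o(1))$.

Consider one use of a symmetric binary-input channel with output laws $p_+$ and $p_-$. When the input has mean $z$, let $p_z$ be the output law and $\iota(z)$ the mutual information. Then $-\iota''(z)=\frac14\int(p_+-p_-)^2/p_z$. This is convex in $z$, and hence at most its value $\frac14\chi^2(p_-\|p_+)$ at $z=\pm1$. For the output $(Y,G_r)$, that value is $b^2$ by the choice of $r$. For the output $V$, we have $-\iota''(z)=b^2/(1-b^2z^2)\ge b^2$. Appending $Y$ to $V$ adds to $\iota$ a conditional mutual information, which is concave in $z$. Thus $\iota_{Y,V}-\iota_{Y,G_r}$ is concave and even, and is largest at $z=0$.

We now replace the output $(Y,V)$ by $(Y,G_r)$ one coordinate at a time. Conditioning on the outputs at the other coordinates shows that each replacement reduces the information about $X$ by at most $I_0-\iota_{Y,G_r}(0)$. For a single uniform bit, $A(0)=a^2$ and $A'\le1$, so (\ref{immse}) gives $\iota_{Y,G_r}(0)\ge\gamma(a)+\frac12\int_0^r(1-a^2-t)dt$. Together with (\ref{fano}) and (\ref{immse}), this yields
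\begin{equation}
I_0-C\ge\frac12\int_0^rA(t)\,dt-\frac{r^2}{4}-o(b^4)\label{cost}
\end{equation}
Since $A$ is nondecreasing and $I_0-C=O(b^4)$, it follows that
\begin{equation}
A(t)=O(\epsilon^4)\qquad\text{for } t\le(1-\tau)r\label{Asmall}
\end{equation}
We claim that, uniformly in $t$,
\begin{equation}
A'(t)\ge\kappa_1-o(1)\qquad\text{for }\tau r\le t\le(1-\tau)r\label{claim}
\end{equation}
Given the claim, $\int_0^rA\,dt\ge\int_0^r(r-t)A'(t)dt\ge(\kappa_1-o(1))(1-2\tau)r^2/2$. Then (\ref{cost}) gives $K^-(R_1)\ge(1-2\tau)\kappa_1$, and we let $\tau\to0$. To prove the claim, fix such a $t$. We may assume $A'(t)\le\kappa_1$.

\emph{Step 2. Wringing}: Let $S$ be an independent random set that contains each coordinate independently with probability $p$, and let $Z=(J,S,Y_S)$. Differentiating the product distribution of $S$,
\[
\frac{d}{dp}I(X;Y_S|J,S)=\sum_jI(X;Y_j|J,S,Y_{S\setminus\{j\}})\ge\sum_jI(X;Y_j|Z)
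\]
The integral of the left side over $[0,\epsilon]$ is at most $I(X;Y|J)$. By (\ref{facts}), we can fix $p\le\epsilon$ such that $\sum_jI(X;Y_j|Z)=O(\epsilon a^2n)$. Put $\hat Y=\E[Y|X,Z]$ and $\check Y=\E[Y|Z]$. By Pinsker's inequality, and because $H(Y_S|S)\le\epsilon n\ln 2$,
\begin{equation}
\E|\hat Y-\check Y|^2=O(\epsilon a^2n),\qquad H(Y|X,Z)\ge n(\ln2-R_1-o(1))\label{wring}
\end{equation}
We have
\begin{align}
\E\langle Y-\hat Y,m_t\rangle&\overset{1}{=}\E\langle Y-\check Y,X\rangle-\E\langle\hat Y-\check Y,m_t\rangle\nonumber\\
&\overset{2}{=}\E\langle\hat Y-\check Y,X-m_t\rangle\overset{3}{=}O(\sqrt\epsilon\,an)\label{inner}
\end{align}
for the following reasons.
\begin{enumerate}
\item $Y-\check Y$ is a function of $(Y,S)$, and $m_t=\E[X|Y,G_t,S]$.
\item $\E\langle Y,X\rangle=\E\langle\hat Y,X\rangle$.
\item The Cauchy--Schwarz inequality, (\ref{wring}) and $\E|X-m_t|^2\le n$.
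\end{enumerate}

\emph{Step 3. Linearization}: Let $\bar\Sigma=\E[\Sigma_t|X]$ and $\alpha=\tanh^{-1}a$. We show that, for some function $v$,
\begin{equation}
\E[m_t|X,Y]=v(X)+\alpha\bar\Sigma Y+e,\qquad\E|e|^2=O(\epsilon^2a^2n)\label{lin}
\end{equation}
The posterior probability of a word $x$ is proportional to $\Pr(X=x)e^{\langle\omega,x\rangle}$, where $\omega=G_t+\alpha Y$. Thus $m_t=m(\omega)$ and $\Sigma_t=\Sigma(\omega)$, where $\Sigma$ is the Jacobian matrix of the smooth map $m$.

Condition on $X=x$. The pairs $(Y_i,\omega_i)$ are then independent. Let $\chi_i=(Y_i-ax_i)/\sqrt{1-a^2}$ and $\psi_i=\E[\chi_i|\omega_i]$. The Gaussian channel from $Y_i$ to $\omega_i$ carries at most $\alpha^2/(2t)$ nats. By Pinsker's inequality,
\[
\delta\triangleq\E\psi_i^2\le\frac{\alpha^2}{t(1-a^2)}=O(\epsilon^2)
\]
and by symmetry $\delta$ does not depend on $i$ or $x$. We expand $\E[m_j(\omega)|Y]$ in the orthonormal basis $\chi_L=\prod_{i\in L}\chi_i$, $L\subseteq\{1,\dots,n\}$. The coefficient of $\chi_L$ is $\E[m_j(\omega)\psi_L]$, where $\psi_L=\prod_{i\in L}\psi_i$. The $\psi_L$ are orthogonal, with $\E\psi_L^2=\delta^{|L|}$. By Bessel's inequality, the terms with $|L|\ge2$ have total mean square at most $\delta^2\E m_j(\omega)^2$. Summed over $j$ and averaged over $x$, this is $\delta^2nA(t)=O(\epsilon^8n)=O(\epsilon^2a^2n)$, by (\ref{Asmall}).

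The terms with $|L|=1$ form the vector $\Lambda(Y-ax)$, where
\[
\Lambda_{ji}=\frac12\big(\E[m_j(\omega)|Y_i=1]-\E[m_j(\omega)|Y_i=-1]\big)=\frac12\,\E\int_{-\alpha}^{\alpha}\Sigma_{ji}\big(\omega+(s-\alpha Y_i){\bf e}_i\big)ds
\]
and ${\bf e}_i$ is the $i$th unit vector. Since the input is binary, $\Sigma_{ji}(\omega)$ is $1-m_i(\omega)^2$ times a factor that does not depend on $\omega_i$. Moreover, $|\partial\ln(1-m_i^2)/\partial\omega_i|=2|m_i|\le2$. The integrand is therefore $(1+O(\alpha))\Sigma_{ji}(\omega)$. Averaging over $x$ again,
\[
\E|(\Lambda-\alpha\bar\Sigma)(Y-aX)|^2\le\E\|\Lambda-\alpha\bar\Sigma\|^2=O(\alpha^4)\,\E\|\Sigma_t\|^2=O(a^4n)
\]
where we used $A'(t)\le\kappa_1$. This proves (\ref{lin}).

Given $X$, the observation $G_t$ is independent of $(Y,S)$. We may therefore replace $m_t$ by (\ref{lin}) on the left side of (\ref{inner}). The vector $Y-\hat Y$ is orthogonal to every function of $(X,Z)$, and in particular to $v(X)+\alpha\bar\Sigma\hat Y$. Also, $\E\langle Y-\hat Y,e\rangle=O(\epsilon an)$. Dividing by $\alpha$,
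\begin{equation}
\E\langle Y-\hat Y,\bar\Sigma(Y-\hat Y)\rangle=O(\sqrt\epsilon\,n)\label{quad}
\end{equation}

\emph{Step 4. The projection}: The matrix $\bar\Sigma$ is positive semidefinite and is a function of $X$. Let $P$ be the projection onto the span of its eigenvectors with eigenvalue greater than $\epsilon^{1/4}$. By (\ref{quad}),
\begin{equation}
\E|P(Y-\hat Y)|^2=o(n)\label{Psmall}
\end{equation}
For each $j$,
\[
\bar\Sigma_{jj}\le\langle\bar\Sigma{\bf e}_j,P{\bf e}_j\rangle+\epsilon^{1/4}\le|\bar\Sigma{\bf e}_j|\sqrt{\ell_j}+\epsilon^{1/4}
\]
Furthermore, $\bar\Sigma_{jj}\le1$ and $\E\sum_j(1-\bar\Sigma_{jj})=nA(t)=O(\epsilon^4n)$. So the expected number of $j$ with $\bar\Sigma_{jj}<1-\epsilon^{1/4}$ is $o(n)$, and every other $j$ satisfies $(1-2\epsilon^{1/4})^2/\ell_j\le|\bar\Sigma{\bf e}_j|^2$. By Jensen's inequality and (\ref{immse}),
\begin{equation}
\E\sum_j\min\{1/\ell_j,4\kappa\}\le\E\|\bar\Sigma\|^2+o(n)\le nA'(t)+o(n)\label{lev}
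\end{equation}

Let $Y'$ be a conditionally independent copy of $Y$ given $(X,Z)$. Form $Y^\circ$ by flipping, independently with probability $a/(1+a)$, each coordinate of $Y'$ that agrees with $X$. Then $Y^\circ$ is uniform and independent of $X$, and $\E|Y^\circ-Y'|^2=2an$. Applying (\ref{Psmall}) to both $Y$ and $Y'$ gives $\E|P(Y-Y^\circ)|^2=o(n)$. We have
\begin{align}
H(Y|X,Z)&\overset{1}{\le}H(Y|X,Y^\circ)\nonumber\\
&\overset{2}{\le}n\ln2+\E\ln\Xi_P(Y^\circ)-\E\langle PY^\circ,Y-Y^\circ\rangle+\frac{\kappa^2}{2}\E|P(Y-Y^\circ)|^2\nonumber\\
&\overset{3}{=}n\ln2+\E\ln\Xi_P(Y^\circ)+o(n)\nonumber\\
&\overset{4}{\le}n\big(\ln2-\mu^*+\lambda A'(t)+o(1)\big)\label{last}
\end{align}
for the following reasons.
\begin{enumerate}
\item $Y$ and $Y^\circ$ are independent given $(X,Z)$.
\item Entropy is at most cross-entropy. We use the conditional distribution obtained by dividing the terms of (\ref{Xi}) by $\Xi_P(Y^\circ)$.
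\item $|\langle PY^\circ,Y-Y^\circ\rangle|\le\sqrt n\,|P(Y-Y^\circ)|$.
\item Lemma \ref{proj}, applied for each value of $X$, and (\ref{lev}).
\end{enumerate}
Comparing (\ref{last}) with (\ref{wring}) gives $R_1+\lambda A'(t)\ge\mu^*-o(1)$. This is (\ref{claim}), and Theorem \ref{second} is proved.

\medskip
\emph{Proof of Theorem \ref{main}}: Wilkie's theorem \cite{Wilkie} states that the real exponential field is o-minimal. That is, every definable subset of $\mathbb{R}$ is a finite union of points and intervals. Suppose that $C_{\rm d}$ or $C_{\rm p}$ has a finite-letter formula. A bound on a limit superior is expressed with three quantifiers, so the corresponding set
\begin{equation}
\mathcal K=\Big\{\kappa\ge2:\ K^+\Big(\rho(\kappa)+\frac{\sqrt{\ln\kappa}}{\kappa^3}\Big)\le\kappa\Big\}
\end{equation}
is definable. By (\ref{binom}) and part 1 of Theorem \ref{second}, $\mathcal K$ contains every sufficiently large integer. If $\kappa$ is sufficiently large and $d(\kappa)=1/2$, then part 2, applied at the link rate in the definition of $\mathcal K$, gives
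\[
\lambda(K^--\kappa)\ge\frac{\frac14c_1\ln\kappa-c_2-\sqrt{\ln\kappa}}{\kappa^3}>0
\]
so $\kappa\notin\mathcal K$. No finite union of points and intervals has both properties. \hfill$\square$

\section{Remarks}
\begin{enumerate}
\item Theorem \ref{main} applies to inner and outer bounds alike. Take any single-letter bound with bounded auxiliary alphabets, and apply it to any fixed number of channel uses. The result differs from the capacity for some BSC pair and some link rates. This includes the combination of DAF and CAF in \cite[Theorem 7]{CEG} and the upper bounds of \cite{TU,EGN,GLL}, whenever their auxiliary alphabets are bounded. The proof shows that no finite-letter formula can even match $C$ to within $o(b^4)$ for every fixed $R_1$.

\item The contrast with \cite{KU} has an operational explanation. When the stronger relay is noiseless, repeating each symbol $k$ times divides the rate it can decode by $k$. When it is very noisy, the loss is only of second order. Repetition then becomes a cheap way to let the weaker relay discard noise without decoding. Theorem \ref{second} shows that no code does much better. At $R_1=H_k/k+k^{-3}$, it gives
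\[
k-O\Big(\frac{1}{k\ln k}\Big)\le K^-(R_1)\le K^+(R_1)\le k
\]

\item Several impossibility results are known for other models. Agarwal \cite{Agarwal} excluded a class of finite-letter expressions for channels with memory. Wydaeghe \cite{Wydaeghe} constructed a Gaussian network with many relays and noncomputable capacity. He also reports a theorem of Peng that no algorithm approximates the capacity of every discrete memoryless relay channel to within one bit. Such results concern constructed networks or the class of all channels, and do not decide whether a given classical family has a formula. Theorem \ref{main} needs only binary alphabets and symmetric noise, and it holds under physical degradedness. Tools from o-minimality were applied to the one-bit MIMO channel in \cite{MIMO}.

\item The converse builds on several known methods. Bounding the concentration of sums of random vectors by Fourier analysis and H\"older's inequality goes back to Hal\'asz \cite{Halasz}; see also \cite{FJZ}. Without the terms $Q_i$, Lemma \ref{BL} follows from the geometric Brascamp--Lieb inequality \cite{Ball}. Identity (\ref{deficit}) comes from the stochastic proof of that inequality by Lehec \cite{Lehec}, and the same drift process was used for stability estimates in \cite{EM}. Step 1 is a ``less noisy'' comparison \cite{KM}, and Step 2 is a form of the wringing technique of Dueck and Ahlswede \cite{Ahlswede}.

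\item Theorem \ref{main} concerns formulas that are valid as $a$ and $b$ vary. It does not exclude a formula for one fixed pair $(a,b)$, or for the symmetric case $a=b$, where Step 3 does not apply. It does not say that these capacities are uncomputable, and it does not cover auxiliary variables with unbounded alphabets, which can express much more \cite{Li}. Finally, we have not determined $K^\pm$ exactly. We conjecture that time sharing between repetition codes of consecutive lengths is optimal in this limit.
\end{enumerate}

\end{document}
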